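# Discovering an optimal set of policies in a strongly polynomial number of iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm of Zahavy et al. (2021a), which grows a set of policies so as to maximize its worst-case value over rewards that are linear in $d$ features. The algorithm is known to improve strictly in each iteration, and to converge at a linear rate that depends on the conditioning of the features. We show that for fixed $d$ it reaches the *exact* optimum after a polynomial number of iterations, whatever the features are. With $m$ state-action pairs and a uniform initial distribution, this number is $O_d\big((m\log\frac{2m}{1-\gamma})^d\big)$. For deterministic dynamics we obtain a polynomial bound that depends on no numerical data at all. The bound stays polynomial in $m$ and $1/(1-\gamma)$ if each call to the RL solver is replaced by one step of generalized policy improvement. We also give instances that require $\Omega_d(m^{d-1})$ iterations, so the exponent is optimal to within one. Finally, for stochastic dynamics, neither the dependence on the discount factor nor the dependence on the initial distribution can be removed.

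## 1 Introduction

A reinforcement learning (RL) agent often has to prepare for a task before it knows the reward. One way to prepare is to learn several policies and, once the reward is revealed, run the best of them. Zahavy et al. (2021a) proposed to build such a set by repeatedly finding the reward on which it does worst and adding an optimal policy for that reward. Their main theorem says that each addition strictly improves the worst-case value, and that no single policy can improve the final set. Each iteration solves an entire RL problem, and strict improvement bounds the number of iterations only by the number of deterministic policies, $|A|^{|S|}$. How many policies does the agent have to learn before the algorithm stops?

The question has two parts: $(i)$ whether the number is polynomial in the size of the environment, and $(ii)$ which numerical properties of the environment affect it.

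For $(i)$, we prove a polynomial bound on the unmodified algorithm for every fixed number of features (Theorem 1). We also determine the degree of the polynomial to within one (Theorem 2). For $(ii)$, the values of the features never enter the bound. With deterministic dynamics, no other numerical data enter either. With stochastic dynamics, the horizon and the smallest initial probability appear inside a logarithm, and without control of both the algorithm can take superpolynomially many iterations (Theorem 3). Throughout, "strongly polynomial" refers to the number of iterations.

**Related Work.** The closest result is that of Zahavy et al. (2021b, Lemma 2). They identified the algorithm with the fully corrective Frank–Wolfe method and deduced convergence to the global optimum in $O(\log(1/\epsilon))$ iterations. Such rates depend on a condition number, the pyramidal width (Lacoste-Julien & Jaggi, 2015), which can be arbitrarily small even with one state and three actions. Our bounds involve neither this number nor $\epsilon$. Wolfe's method, a relative of the algorithm that discards points, has exponential lower bounds in growing dimension (De Loera et al., 2018; Disser & Mosis, 2026).

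For a single reward, Ye (2011) proved that policy iteration is strongly polynomial at a fixed discount, by showing that actions are eliminated at a steady pace. We borrow this idea. We also borrow the use of ratios between positive occupancies from Kitahara & Mizuno (2013), and the separation of paths from cycles from Post & Ye (2015). The new difficulty is that our reward changes in every iteration, so an action that is useless now may be needed later.

With one parameter, methods of this kind reduce to the discrete Newton method. Radzik (1992) proved strongly polynomial bounds for it on combinatorial problems, and Dadush et al. (2020) sharpened them for an accelerated variant. Mehlhorn & Ziegelmann (2000) proved a polynomial bound for a related hull method with one resource. Theorem 1 can be read as a version of these results for MDPs with any fixed number of parameters.

The gadget in Theorem 3 is adapted from Allamigeon et al. (2018). Their example was recently turned into an MDP in order to prove lower bounds for interior point methods (arXiv:2612.34243).

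## 2 Preliminaries

We consider an MDP with finite state and action sets $S$ and $A$, discount factor $\gamma\in[0,1)$ and initial distribution $D$. Let $m=|S||A|$ and $D_{\min}=\min_sD(s)$. Each pair $e=(s,a)$ has a feature vector $\phi(e)\in\mathbb R^d$; features that depend on the next state are replaced by their expectation. Policies are stationary, $\|\cdot\|$ is the Euclidean norm, and logarithms are in base 2.

The occupancy measure of a policy $\pi$, its *successor features* (SFs), and its value for the reward $w\cdot\phi$ are
$$\mu^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a\mid D,\pi),\qquad \psi^\pi=\sum_e\mu^\pi(e)\phi(e),\qquad v^\pi_w=w\cdot\psi^\pi .$$
We write $v^*_w=\max_\pi v^\pi_w$, and $\psi^i,\mu^i$ for the SFs and occupancy of $\pi^i$. The functions $V^\pi_w$ and $Q^\pi_w$ are also normalized by $1-\gamma$. We use the performance difference identity (Kakade & Langford, 2002):
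$$v^{\pi'}_w-v^\pi_w=\frac1{1-\gamma}\sum_{s,a}\mu^{\pi'}(s,a)\big(Q^\pi_w(s,a)-V^\pi_w(s)\big).\tag{1}$$

## 3 Building a set of policies for the worst case

Given a reward $w$, the *set-max policy* (SMP) of a set $\Pi$ runs the member of $\Pi$ with the highest value. Its worst-case value is
$$\bar v(\Pi)=\min_{\|w\|\le1}\ \max_{\pi\in\Pi}\ w\cdot\psi^\pi .\tag{2}$$

> **Algorithm 1** (worst-case policy iteration; Zahavy et al., 2021a)
>
> Let $\pi^0$ be an optimal policy for a standard Gaussian $w$. For $t=1,2,\dots$:
> 1. Set $\Pi^t=\{\pi^0,\dots,\pi^{t-1}\}$. Compute $\bar v_t=\bar v(\Pi^t)$ and a minimizer $w_t$ in (2). If $\bar v_t=0$, return $\Pi^t$.
> 2. Solve the RL task $w_t$, obtaining a deterministic policy $\pi^t$.
> 3. If $w_t\cdot\psi^t\le\bar v_t$, return $\Pi^t$.

The test $\bar v_t=0$ lets us allow signed features. It never succeeds when all SFs are nonnegative and nonzero. Our upper bounds hold for any $\pi^0$, and they also allow step 2 to be inexact.

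**Definition 1 ($\alpha$-solver).** For $\alpha\in(0,1]$, an *$\alpha$-solver* returns a deterministic policy $\pi^t$ with $w_t\cdot\psi^t-\bar v_t\ge\alpha(v^*_{w_t}-\bar v_t)$.

The original algorithm has $\alpha=1$. The following lemma collects what we need from Zahavy et al. (2021a;b). All proofs are in the appendices.

**Lemma 1 (Strict improvement).** *Let $x_t$ be the point of smallest norm in $\operatorname{conv}\{\psi^0,\dots,\psi^{t-1}\}$. Then $\bar v_t=-\|x_t\|$, and $w_t=-x_t/\|x_t\|$ if $x_t\neq0$. With any $\alpha$-solver, the values $\bar v_t$ strictly increase, and the algorithm returns a set that maximizes $\bar v$ over all sets of policies.*

**Problem formulation.** Let $N$ be the number of policies added to $\pi^0$, so that the algorithm returns $\Pi^{N+1}$. We want bounds on $N$ that hold for all features and all ways of breaking ties.

## 4 A bound on the number of iterations

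Our bound uses one property of the MDP and one property of the run.

**Definition 2 (Scales).** An MDP has *$\nu$ scales of ratio $\kappa\ge1$* if, for each pair $e$, the positive values of $\mu^\pi(e)$ over deterministic policies $\pi$ can be covered by $\nu$ intervals of the form $[c,\kappa c]$ with $c>0$.

**Definition 3 (Width).** The *width* of a run is the least $k\ge1$ such that every nonzero $x_t$ is a convex combination of $\psi^0$ and at most $k$ of $\psi^1,\dots,\psi^{t-1}$.

Only *active* policies, those with $w_t\cdot\psi^i=\bar v_t$, can have positive weight in $x_t$. Their SFs lie in a hyperplane, so Carathéodory's theorem gives $k\le d$. The width is also at most the largest number of simultaneously active policies.

**Theorem 1 (Polynomial termination).** *Suppose the MDP has $\nu$ scales of ratio $\kappa$. For any features, a run of Algorithm 1 of width $k\le d$ with an $\alpha$-solver returns an exactly optimal set, and*
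$$N\le L^k,\qquad\text{where }\ L=\lceil 4k/\alpha+2\rceil^d\,\nu\, m\log(2\kappa|S|).$$

**Corollary 1 (Strongly polynomial bounds).** *Let $\alpha=1$.*

*(a) For any transition probabilities, if $D_{\min}>0$ then*
$$N\le\Big[(4d+2)^d\,m\,\log\frac{2|S|}{(1-\gamma)D_{\min}}\Big]^d .$$

*(b) For deterministic transitions, any $\gamma$ and any $D$,*
$$N\le\big[(4d+2)^d\cdot2|S|^2\,m\,\log(2|S|^3)\big]^d .$$
*If $D$ is uniform, the factor $|S|^2$ can be omitted.*

The RL tasks do not even have to be solved. *Generalized policy improvement* (GPI) composes the current set into the deterministic policy $s\mapsto\arg\max_a\max_{i<t}Q^{\pi^i}_{w_t}(s,a)$, and adding this policy is enough.

**Corollary 2 (One GPI step per iteration).** *If $D_{\min}>0$, then GPI is an $\alpha$-solver with $\alpha=(1-\gamma)D_{\min}$. For fixed $d$ and uniform $D$, Algorithm 1 with GPI in step 2 therefore returns an optimal set after $\operatorname{poly}(m,1/(1-\gamma))$ iterations.*

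### 4.1 Theoretical analysis

For $1\le u\le N$, we measure regret on the task $w_u$ in units of the regret of the set $\Pi^u$:
$$\sigma_u(x)=\frac{v^*_{w_u}-w_u\cdot x}{v^*_{w_u}-\bar v_u}.$$
A new policy can have enormous regret on earlier tasks. We first study subsequences of the run in which this does not happen.

**Definition 4 (Chain).** Indices $t_1<\dots<t_p$ in $\{1,\dots,N\}$ form a *chain* if $\sigma_{t_i}(\psi^{t_j})\le k$ whenever $i\le j$.

**Lemma 2 (Chains are short).** *Every chain has at most $L-1$ elements.*

Along a chain, a certain volume in $\mathbb R^d$ shrinks geometrically. Once it has shrunk enough, the largest remaining occupancy of some state-action pair must fall to a lower scale. This can happen only $\nu m$ times.

**Lemma 3 (From chains to runs).** *If every chain has at most $L-1$ elements, then $N\le L^k$.*

The idea is to fix an interval of iterations and to look, for each $x_t$, at the policy from this interval with the largest weight. These policies belong to one chain. Between two elements of that chain, one place in the support of $x_t$ is occupied by an older policy, so we can use induction on the width. Lemmas 1–3 together prove Theorem 1.

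The result extends to apprenticeship learning. The max-margin algorithm of Abbeel & Ng (2004) is Algorithm 1 with features $\phi-\psi^E$, where $\psi^E$ denotes the SFs of an expert policy. Its margin therefore becomes exactly zero within the bounds above. The bounds also hold for the fully corrective Frank–Wolfe method applied to any differentiable convex function of the SFs (Appendix A).

## 5 Hard instances

In this section $\alpha=1$ and the features lie in $[0,1]^d$, as in the original setting. Probabilities refer to the Gaussian initialization. The bounds hold however ties are broken.

**Theorem 2 (The exponent).** *For every $d\ge2$, $M\ge1$ and $\gamma\in[0,1)$, there is a deterministic MDP with $d-1$ states, $2M$ actions and uniform $D$ on which, with probability at least $2^{-d-1}$, the run has width at most $d-1$ and $N\ge M^{d-1}$.*

On these runs Theorem 1, with $\nu=\kappa=1$, gives $N=O_d(M^{d-1})$. Its exponent $k$ therefore cannot be lowered in general.

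The next result shows that Corollary 1(b) does not extend to stochastic dynamics, even with two features.

**Theorem 3 (Discount and initial distribution).** *Let $d=2$ and $n\ge11$. There are MDPs of the following two kinds, on which the stated bound holds with probability at least $1/8$.*

*(a) The MDP has $2n+3$ states, three actions, uniform $D$ and $\log\frac1{1-\gamma}=5\cdot2^n$, and $N\ge2^n/(5n)$.*

*(b) The MDP has any prescribed $\gamma\in(0,1)$, $O(n^2)$ states, two actions and a single initial state, and $N\ge2^{n-1}$.*

## 6 Conclusion

We have strengthened the strict improvement guarantee of worst-case policy iteration to exact termination in polynomially many iterations, for any fixed number of features and regardless of their values. Our bounds assume exact SFs, deterministic policies, and that all discovered policies are kept. Two questions remain open. The worst-case exponent of $m$ in Corollary 1(a) lies between $d-1$ and $d$, and we do not know its value. We also do not know whether the leading constant $d^{O(d^2)}$ can be reduced.

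## References

- P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
- A. Barreto, W. Dabney, R. Munos, J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634, 2020.
- J. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *STOC*, 2018.
- Y. Disser and N. Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
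- T. Kitahara and S. Mizuno. A bound for the number of different basic solutions generated by the simplex method. *Math. Program.*, 2013.
- S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*, 2015.
- C. Lawson and R. Hanson. *Solving Least Squares Problems*. Prentice-Hall, 1974.
- *Markov decision processes have exponential straight line complexity.* arXiv:2612.34243, 2026.
- K. Mehlhorn and M. Ziegelmann. Resource constrained shortest paths. *ESA*, 2000.
- I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Math. Oper. Res.*, 2015.
- T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 2011.
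- T. Zahavy, A. Barreto, D. J. Mankowitz, S. Hou, B. O'Donoghue, I. Kemaev, and S. Singh. Discovering a set of policies for the worst case reward. *ICLR*, 2021a.
- T. Zahavy, B. O'Donoghue, A. Barreto, V. Mnih, S. Flennerhag, and S. Singh. Discovering diverse nearly optimal policies with successor features. arXiv:2106.00669, 2021b.

## A Proofs

**Proof of Lemma 1.** For $\|w\|\le1$ we have $\max_{i<t}w\cdot\psi^i\ge w\cdot x_t\ge-\|x_t\|$. If $x_t=0$, this bound is attained at $w=0$. Otherwise the second inequality is tight only at $w=-x_t/\|x_t\|$. The first is tight there too, because $x_t\cdot\psi^i\ge\|x_t\|^2$ for all $i<t$ by the optimality of $x_t$.

If $\pi^t$ is added, then $x_t\cdot\psi^t<\|x_t\|^2$. A small step from $x_t$ towards $\psi^t$ decreases the norm, so $\bar v_{t+1}>\bar v_t$. No policy is added twice, so the run is finite.

If the run stops in step 1, its value is optimal, since $\bar v\le0$ for every set. If it stops in step 3, Definition 1 gives $v^*_{w_t}\le\bar v_t$, and every set $\Pi$ has $\bar v(\Pi)\le v^*_{w_t}$. ∎

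The next two proofs use three properties of the nonconstant affine functions $\sigma_u$, $1\le u\le N$.

- **(P1)** There is a vector $\Delta_u\ge0$ such that $\sigma_u(\psi^\pi)=\sum_e\Delta_u(e)\mu^\pi(e)$ for all $\pi$. This is (1), taken relative to a policy that is optimal for $w_u$ in every state.
- **(P2)** We have $\sigma_u(\psi^i)\ge1$ for $i<u$, and $\sigma_u(\psi^u)\le1-\alpha$. This follows from (2) and Definition 1.
- **(P3)** We have $\sigma_u(x_{t+1})<1$ for $u\le t\le N$. Indeed, $w_u\cdot x_{t+1}\ge-\|x_{t+1}\|=\bar v_{t+1}>\bar v_u$.

**Proof of Lemma 2.** Let $t_1<\dots<t_p$ be a chain. Put $B=\kappa|S|$ and $q=\lceil4k/\alpha+2\rceil^d$.

*Step 1: the chain splits into at most $\nu m$ blocks of bounded regret.* Let $U_i(e)=\max_{j\ge i}\mu^{t_j}(e)$. Define the *rank* of $U_i(e)$ as the number of intervals covering the occupancies of $e$ in Definition 2 whose left endpoint is at most $U_i(e)$. The rank is zero exactly when $U_i(e)=0$. Two positive values of equal rank both lie in $[c,\kappa c]$, where $c$ is the largest left endpoint not exceeding them.

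Each rank is nonincreasing in $i$, and the sum of the ranks over $e$ lies between $1$ and $\nu m$. Hence the chain splits into at most $\nu m$ consecutive blocks on which all ranks are constant.

By (P1) and the chain property, $\Delta_{t_i}(e)U_i(e)\le k$ for every $e$. If $i$ and $j$ are in the same block, in either order, then $\mu^{t_j}(e)\le U_j(e)\le\kappa U_i(e)$. A deterministic policy uses at most $|S|$ pairs, so (P1) gives
$$0\le\sigma_{t_i}(\psi^{t_j})\le kB.\tag{3}$$

*Step 2: each block is short.* Relabel one block as $t_1<\dots<t_J$. Let $a_i$ be the gradient of $\sigma_{t_i}$. Let $E$ be the span of the $a_i$, of dimension $r$ with $1\le r\le d$, and let $z_j$ be the orthogonal projection of $\psi^{t_j}$ onto $E$. Define norms on $E$ by
$$\|y\|_{(i)}=\max\Big\{\max_{h\le i}|a_h\cdot y|,\ \ B^{-1}\max_{h\le J}|a_h\cdot y|\Big\}.$$
They are nondecreasing in $i$, and $\|y\|_{(J)}\le B\|y\|_{(1)}$. The volumes $\omega_i$ of their unit balls are therefore nonincreasing, with $\omega_J\ge B^{-r}\omega_1$.

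Consider $q$ consecutive indices $i,\dots,i'$, where $i'=i+q-1$. For $j\ge i$, the chain property and (3) give $\|z_j-z_i\|_{(i)}\le k$. For $j<j'\le i'$, (P2) gives
$$\|z_j-z_{j'}\|_{(i')}\ge\sigma_{t_{j'}}(\psi^{t_j})-\sigma_{t_{j'}}(\psi^{t_{j'}})\ge\alpha .$$
So the open $\|\cdot\|_{(i')}$-balls of radius $\alpha/2$ around $z_i,\dots,z_{i'}$ are disjoint. They all lie in the $\|\cdot\|_{(i)}$-ball of radius $k+\alpha/2$ around $z_i$. Comparing volumes,
$$q(\alpha/2)^r\omega_{i'}\le(k+\alpha/2)^r\omega_i,\qquad\text{and hence}\qquad\omega_{i+q-1}\le2^{-r}\omega_i .$$
It follows that $\lfloor(J-1)/(q-1)\rfloor\le\log B$, so $J\le(q-1)\log(2B)$. Summing over the blocks gives $p\le\nu m(q-1)\log(2B)\le L-1$. ∎

**Proof of Lemma 3.** Assume $N\ge1$. For $1\le t\le N-1$ we have $x_{t+1}\ne0$. Fix a convex combination $x_{t+1}=\sum_{i=0}^t\lambda^t_i\psi^i$ for which $J_t=\{i\ge1:\lambda^t_i>0\}$ has at most $k$ elements.

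Say that an integer interval $I\subseteq\{1,\dots,N-1\}$ has *order at most $j$* if $|J_t\cap I|\le j$ for all $t\in I$. We prove by induction on $j$ that such an interval satisfies $|I|+1\le L^j$. The lemma is the case $I=\{1,\dots,N-1\}$ and $j=k$.

Let $I$ be nonempty, with first element $a$. Call $i\in I$ *marked* if $\sigma_u(\psi^i)\le k$ for all $a\le u\le i$. The marked indices form a chain, so there are at most $L-1$ of them.

We claim that $J_t\cap I$ contains a marked index for every $t\in I$. Let $a\le u\le t$. By (P3), $\sum_i\lambda_i^t(\sigma_u(\psi^i)-1)<0$. By (P2), the terms with $i<a$ are nonnegative. Dropping them gives
$$\sum_{i\in J_t\cap I}\lambda^t_i\,\sigma_u(\psi^i)<\sum_{i\in J_t\cap I}\lambda^t_i .$$
In particular, $J_t\cap I$ is nonempty. Let $i^*$ be an element of it with the largest weight; this choice does not depend on $u$. The right side is at most $k\lambda^t_{i^*}$, and all terms on the left are nonnegative by (P1). So $\sigma_u(\psi^{i^*})\le k$ for all $a\le u\le t$. Since $i^*\le t$, the index $i^*$ is marked.

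The claim shows that an interval of order $0$ is empty, which is the base case. For $j\ge1$, delete the marked indices from $I$. This leaves at most $L$ intervals $I'$, possibly empty, and by the claim each has order at most $j-1$. Therefore
$$|I|+1=\sum_{I'}(|I'|+1)\le L\cdot L^{j-1}.\qquad∎$$

**Proof of Corollary 1.** (a) A deterministic policy has $(1-\gamma)D_{\min}\le\mu^\pi(s,\pi(s))\le1$. Apply Theorem 1 with $\nu=1$ and $\kappa=1/((1-\gamma)D_{\min})$.

(b) Let $\tau(s_0)<|S|$ be the first time at which the trajectory from $s_0$ visits $s$. Summing over the states $s_0$ for which this time exists,
$$\mu^\pi(s,\pi(s))=\beta\sum_{s_0}D(s_0)\gamma^{\tau(s_0)} .$$
Here $\beta=1-\gamma$ if $s$ lies on no cycle of $\pi$. If $s$ lies on a cycle of length $l$, then $\beta=(1-\gamma)/(1-\gamma^l)\in[1/|S|,1]$.

The sum is within a factor $|S|$ of its largest term, and that term has at most $|S|^2$ possible values. So we can take $\nu=2|S|^2$ and $\kappa=|S|^2$. If $D$ is uniform, the sum lies in $[1/|S|,1]$, and $\nu=2$ suffices. ∎

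**Proof of Corollary 2.** All values here refer to the reward $w_t$. Let $\pi\in\Pi^t$ be active, let $\pi'$ be the GPI policy, and put $g=\max_{s,a}(Q^\pi(s,a)-V^\pi(s))\ge0$. By (1), $v^*-\bar v_t\le g/(1-\gamma)$.

The GPI theorem (Barreto et al., 2017, Theorem 1) states that $Q^{\pi'}\ge\max_{i<t}Q^{\pi^i}$ pointwise. Hence $V^{\pi'}(s)\ge\max_aQ^\pi(s,a)\ge V^\pi(s)$ in every state. Averaging over $D$ gives
$$v^{\pi'}-\bar v_t\ge D_{\min}\,g\ge(1-\gamma)D_{\min}(v^*-\bar v_t).$$
Now apply Theorem 1 with the scales from Corollary 1(a). ∎

**Other convex objectives.** Let $f$ be differentiable and convex, and let $x_t$ minimize $f$ over $\operatorname{conv}\{\psi^0,\dots,\psi^{t-1}\}$. Set $w_t=-\nabla f(x_t)$ and $\bar v_t=w_t\cdot x_t=\max_{i<t}w_t\cdot\psi^i$, and stop only in step 3. Then (P1) and (P2) are unchanged. Carathéodory's theorem applies to $x_1,\dots,x_N$ as before, because $w_1,\dots,w_N\ne0$. Each addition strictly decreases $f(x_t)$, so for $u\le t$ convexity gives $w_u\cdot(x_{t+1}-x_u)\ge f(x_u)-f(x_{t+1})>0$. This is (P3), so Lemmas 2 and 3 hold with $k=d$. At termination, $x_t$ satisfies the first-order optimality condition over all SFs.

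## B Proofs of the lower bounds

### B.1 A cutting procedure

Let $\mathcal L$ be a finite set of affine functions $\ell(y)=b-c\cdot y$ on $\mathbb R^n$ with $c\ge0$. Assume that it contains the zero function and no negative constant, and put $H=\max_{\ell\in\mathcal L}\ell$. For $\mathcal C\subseteq\mathcal L$, let $y(\mathcal C)$ be the point of smallest norm with $\ell(y)\le0$ for all $\ell\in\mathcal C$, when such a point exists.

The *cutting procedure* starts from $\mathcal C=\emptyset$. As long as the *query* $y(\mathcal C)$ exists and $H(y(\mathcal C))>0$, it adds to $\mathcal C$ any function that attains this maximum.

By the KKT conditions and Carathéodory's theorem for cones, $y(\mathcal C)=\sum_i\lambda_ic_i$ with $\lambda_i\ge0$, where the sum runs over at most $n$ tight constraints. In particular, $y(\mathcal C)\ge0$ and $\sum_i\lambda_ib_i=\|y(\mathcal C)\|^2$.

The next lemma uses the classical link between least-distance problems and minimum-norm points (Lawson & Hanson, 1974, Ch. 23).

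**Lemma 4 (Simulation).** *Give each pair $e$ of an MDP a number $b(e)$ and a vector $c(e)\in\mathbb R^n_{\ge0}$. Suppose that the functions*
$$\ell^\pi(y)=\sum_e\mu^\pi(e)\big(b(e)-c(e)\cdot y\big),\qquad\pi\text{ deterministic},$$
*form a set $\mathcal L$ as above. Then there are features in $[0,1]^{n+1}$ such that, with probability at least $2^{-n-2}$, Algorithm 1 follows a run of the cutting procedure and adds one policy per step. If all queries exist, the width is at most $n$.*

**Proof.** Take $\phi=(1-\varepsilon b,c)$ with $\varepsilon>0$ small. These features are nonnegative. A common rescaling puts them in $[0,1]^{n+1}$ and does not affect the run.

Write the Gaussian vector as $(g_0,\dots,g_n)$. For a large enough constant $K$, the event $0<g_0<K\min_{j\ge1}(-g_j)$ has probability at least $2^{-n-2}$. On this event, a policy with $\ell^\pi=b-c\cdot y$ has value at most $g_0(1-\varepsilon b-\|c\|_1/K)$. For small $\varepsilon$ this is below $g_0$ unless $\ell^\pi=0$, in which case the value is $g_0$. Hence $\psi^0=(1,0)$.

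Suppose the policies added so far correspond to $\mathcal C$, and let $y=y(\mathcal C)=\sum_i\lambda_ic_i$. There are finitely many sets $\mathcal C$, so we may assume $\varepsilon\sum_i\lambda_i\le1$. With $\theta=1/(1+\varepsilon^2\|y\|^2)$, the point
$$x=\theta(1,\varepsilon y)=\psi^0+\sum_i\theta\varepsilon\lambda_i(\psi^i-\psi^0)$$
lies in the current convex hull. Moreover, $\|x\|^2=\theta$ and $x\cdot\psi^\pi=\theta(1-\varepsilon\ell^\pi(y))$ for every deterministic $\pi$. So $x\cdot\psi^i\ge\|x\|^2$ on the current set, which means that $x=x_t$.

By Lemma 1, the next policy maximizes $\ell^\pi(y)$, and it is added exactly when this maximum is positive. The displayed formula also gives the bound on the width. ∎

### B.2 Proof of Theorem 2

We construct lists $\mathcal L_1,\dots,\mathcal L_n$ of affine functions on $\mathbb R^n$. Each list consists of the zero function and at most $2M-1$ functions with $b>0$, $c\ge0$ and $c\ne0$. Every run on $\mathcal L=\mathcal L_1+\dots+\mathcal L_n$ will take at least $M^n$ steps.

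This suffices. Take $n=d-1$ absorbing states with uniform $D$, and let the actions at state $j$ be the members of $\mathcal L_j$, repeated if necessary. The functions $\ell^\pi$ are then the members of $\mathcal L$ divided by $n$. All queries exist, since a large multiple of the all-ones vector $\mathbf 1$ satisfies every constraint. So Lemma 4 applies.

For $n=1$, use the functions $4^{-j}(1-4^{-j}y)$, $1\le j\le M$. The first is the unique maximizer at $0$. For $j\ge2$, the $j$-th is the unique maximizer at $4^{j-1}$, which is the root of the previous one. The run therefore has $M$ steps.

Now suppose that $\mathcal L$ has been built in dimension $n$. We add one coordinate and one list that force the run to restart $M$ times.

*Step 1: a perturbed procedure.* Choose $r>0$ such that $\ell(r\mathbf 1)\le-1$ for all nonzero $\ell\in\mathcal L$, and let $q(y)=r+1-\frac1n\sum_jy_j$. For $0<\eta\le1/(r+1)$, let $y_\eta(\mathcal C)$ be the point of smallest norm with $\ell+\eta q\le0$ for all $\ell\in\mathcal C$. As before, $y_\eta(\mathcal C)\ge0$.

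If $0\in\mathcal C$, then $y_\eta(\mathcal C)=(r+1)\mathbf 1$. This is the smallest point with $q\le0$, and it satisfies the other constraints.

If $0\notin\mathcal C$, then $r\mathbf 1$ is feasible. So $\|y_\eta(\mathcal C)\|\le r\sqrt n$, which gives $q(y_\eta(\mathcal C))\ge1$. In particular, $y_\eta(\mathcal C)$ satisfies the unperturbed constraints. Conversely, the point $(1-\tau)y(\mathcal C)+\tau r\mathbf 1$ with $\tau=\eta(r+1)$ satisfies the perturbed ones. By uniqueness of the minimum-norm point, $y_\eta(\mathcal C)\to y(\mathcal C)$ as $\eta\to0$.

Since $\mathcal L$ is finite, we can fix $\eta<1/(2r+4)$ with the following property.

> $(\ast)$ For all $\eta'\le\eta$ and all $\mathcal C\not\ni0$, every maximizer in $\mathcal L$ at $y_{\eta'}(\mathcal C)$ is also a maximizer at $y(\mathcal C)$.

*Step 2: the new list.* Call the new coordinate $z$. Set $z_1=0$ and $\rho_i=\eta^{2i-1}/(1+z_i)$, and choose $z_{i+1}\ge2z_i$ with $\rho_i(z_{i+1}-z_i)\ge H(0)+1$. The new list consists of the zero function and
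$$f_i=\eta^{2i-1}q(y)-\rho_i(z-z_i)\quad(1\le i\le M),\qquad g_i=\eta^{2i}(1-z/z_{i+1})\quad(1\le i<M).$$
At $z=z_i$ and $y\ge0$, we have $q(y)\le r+1$ and $\ell(y)\le H(0)$ for all $\ell\in\mathcal L$. This gives:

- for $j<i$, $g_j\le0$ and $\ell+f_j<0$ for every $\ell\in\mathcal L$;
- for $j>i$, both $f_j$ and $g_j$ are below $\eta^{2i}/2$;
- $f_i=\eta^{2i-1}q(y)$, and $\eta^{2i}/2\le g_i\le\eta^{2i}$ if $i<M$.

So the unique maximizer in the new list is $f_i$ when $q(y)\ge1$, and it is $g_i$ when $q(y)=0$ and $i<M$. In both cases the maximum is positive.

*Step 3: lexicographic runs.* Suppose for now that each query minimizes $|z|$ first and $\|y\|$ second. We show that the run has $M$ phases. Phase $i$ begins when the functions added so far are $g_1,\dots,g_{i-1}$ and some functions $\ell+f_j$ with $j<i$.

Suppose phase $i$ has added $\ell+f_i$ for $\ell\in\mathcal C$; initially $\mathcal C=\emptyset$. Then the query is $(y_{\eta^{2i-1}}(\mathcal C),z_i)$. Indeed, for $i>1$ the constraint $g_{i-1}\le0$ forces $z\ge z_i$, and at $z=z_i$ all constraints from earlier phases hold for every $y\ge0$.

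While $0\notin\mathcal C$, we have $q\ge1$ at the query. The next step thus adds $\ell+f_i$, where $\ell$ is a maximizer in $\mathcal L$. By $(\ast)$, these functions $\ell$ follow a run on $\mathcal L$ until that run stops. Hence the phase has at least $M^n$ steps.

No function is added twice, so eventually $\ell=0$ is chosen. The query then has $y=(r+1)\mathbf 1$, where $q=0$ and the zero function is the unique maximizer in $\mathcal L$. If $i<M$, the next step adds $g_i$ and phase $i+1$ begins. In total there are at least $M^{n+1}$ steps.

*Step 4: Euclidean runs.* Substitute $z=\delta z'$ and use the Euclidean norm in $(y,z')$. Each query then minimizes $\|y\|^2+z^2/\delta^2$. For a fixed set of constraints, let $(y_\delta,z_\delta)$ be this minimizer and $(y_*,z_*)$ the lexicographic one. Comparing their objective values, and using $|z_\delta|\ge|z_*|$, gives
$$\|y_\delta\|\le\|y_*\|,\qquad z_\delta^2\le z_*^2+\delta^2\|y_*\|^2 .$$
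Hence $(y_\delta,z_\delta)\to(y_*,z_*)$ as $\delta\to0$.

There are finitely many sets of constraints. So for small $\delta$, every maximizer at a Euclidean query is a maximizer at the corresponding lexicographic query, and positive maxima remain positive. Every Euclidean run therefore follows a lexicographic run for at least $M^{n+1}$ steps. ∎

### B.3 Proof of Theorem 3

We apply Lemma 4 with a scalar $y$, so the cutting procedure is Newton's method on $H$. Suppose the current query is $y$, and that $H(y')<H(y)$ for some $y'>y$. Then $H(y)>0$, so a step is made. The added function has $c\ge(H(y)-H(y'))/(y'-y)$. The next query is its root $y+H(y)/c$, so
$$y_{\rm next}\le y'\,\frac{H(y)}{H(y)-H(y')}.\tag{4}$$

**A square-root gadget.** Fix $h\ge1$, and let $R_j=2^{2^{h-j}}$ and $R=R_0$. The gadget has states $s_j,s'_j$ for $0\le j\le h$. Its entry is $s'_h$. Its exits are $s_0$, $s'_0$ and an outside state $o$. For $j\ge1$ there are no rewards, and:

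- at $s_j$ the agent chooses between moving to $s_{j-1}$ and moving to $s'_{j-1}$;
- at $s'_j$ it moves to each of these two states with probability $1/(2R_j)$, and otherwise to $o$.

Define the *cost* of a state as the undiscounted optimal value of $o$ minus that of the state. The costs $\xi_j$ of $s_j$ and $\zeta_j$ of $s'_j$ satisfy
$$\xi_j=\min(\xi_{j-1},\zeta_{j-1}),\qquad\zeta_j=\frac{\xi_{j-1}+\zeta_{j-1}}{2R_j}.$$
The function $F(\xi_0,\zeta_0)=\zeta_h$ is continuous, nondecreasing and positively homogeneous. We claim that
$$2^{-h}\,\xi_0\zeta_0/R\le F(\xi_0,\zeta_0)^2\le4\,\xi_0\zeta_0/R\qquad\text{if }0<\zeta_0\le\xi_0\le R\zeta_0.\tag{5}$$
Since $R_{j-1}=R_j^2$, induction gives $\zeta_j/\xi_j\in[1/R_j,R_j]$. In particular, $\zeta_h/\xi_h\in[\frac12,2]$. Also $\xi_j\zeta_j\in[\frac12,1]\cdot\xi_{j-1}\zeta_{j-1}/R_j$, and $\prod_{j=1}^hR_j=R/2$. Multiplying these bounds proves (5).

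**Part (a).** Use one gadget with $h=n$, together with $o$, for a total of $2n+3$ states. State $o$ moves to the entry with $b=1$. State $s'_0$ moves to $o$ with $c=1$. State $s_0$ is absorbing. Every state also has a *quit* action that leads to $s_0$. All other values of $b$ and $c$ are zero. Always quitting gives $\ell^\pi=0$, and $b\ge0$, so Lemma 4 applies.

Under every deterministic policy and from every state, absorption occurs within $2n+2$ steps with probability at least $\prod_{j=1}^n(2R_j)^{-1}=2^{1-n}/R$. The expected absorption time is thus at most $(n+1)2^nR\le R^2$. In particular, the undiscounted Bellman equations with value $0$ at $s_0$ have a unique solution.

Let $2^{n/2}\le y\le\sqrt R/2$ and consider the reward $b-cy$. By (5), $F(y,y)\le1\le F(Ry,y)$. So $F(X,y)=1$ for some $X\in[y,Ry]$, and (5) gives $R/(4y)\le X\le2^nR/y$.

With $(\xi_0,\zeta_0)=(X,y)$, all the $\xi_j$ and $\zeta_j$ lie in $[0,X]$. The values $X$ at $o$, $X-\xi_j$ at $s_j$ and $X-\zeta_j$ at $s'_j$ therefore solve the Bellman equations. Their average lies in $[X/|S|,X]$.

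Now let $1-\gamma=R^{-5}$. If $P$ is the transition matrix of a deterministic policy on the states other than $s_0$, then
$$\|(I-P)^{-1}-(I-\gamma P)^{-1}\|_\infty=(1-\gamma)\|(I-P)^{-1}P(I-\gamma P)^{-1}\|_\infty\le1/R .$$
Discounting thus changes each unnormalized value by at most $y/R\le R/(8|S|y)$. On our range of $y$ we conclude that
$$\frac{R}{8|S|y}\le\frac{H(y)}{1-\gamma}\le\frac{2^{n+1}R}{y}.$$

Put $C=2^{n+5}|S|$. For a query $y$, let $\bar y=\max(y,2^{n/2})$. If $C\bar y\le\sqrt R/2$, then $0<H(C\bar y)\le H(\bar y)/2\le H(y)/2$, and (4) gives $y_{\rm next}\le2C\bar y$. The first query is $0$, so step $t$ is made whenever $(2C)^t2^{n/2}\le\sqrt R$. For $n\ge11$ we have $2C\le4^n$, and hence
$$N\ge\Big\lfloor\frac{2^{n-1}-n/2}{2n}\Big\rfloor\ge\frac{2^n}{5n}.$$

**Part (b).** Let $h=3n$, so that $\log R=8^n$. Define $f_0(y)=y$ and $f_i(y)=F(f_{i-1}(1),f_{i-1}(y))$. Use $n$ gadgets that share an absorbing state $o$, connected as follows.

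- In gadget $i$, the exit $s_0$ moves to $o$ with $b=-f_{i-1}(1)$.
- For $i>1$, the exit $s'_0$ of gadget $i$ is the entry of gadget $i-1$. In gadget 1, it moves to $o$ with $c=1$.
- The initial state either quits to $o$, or enters gadget $n$ with $b=f_n(1)$.

All other values of $b$ and $c$ are zero. Each state with a nonzero reward can be visited at only one time $\tau$. We divide its $b$ and $c$ by $\gamma^\tau$, which cancels the discount. Every policy that does not quit reaches the state with $c>0$ with positive probability, so Lemma 4 applies. The resulting function is
$$H(y)=(1-\gamma)\max\{0,\ f_n(1)-f_n(y)\}.$$

For $1/R\le y\le1$, monotonicity and homogeneity give $yf_i(1)\le f_i(y)\le f_i(1)$ by induction, so (5) applies in each gadget. It shows that $G_i(y)=\log(f_i(1)/f_i(y))$ satisfies $|2G_i-G_{i-1}|\le h+2$. Therefore
$$\big|G_n(2^{-z})-z/2^n\big|\le h+2\qquad(0\le z\le8^n).\tag{6}$$

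For a query $y$, write $\bar y=\max(y,1/R)=2^{-z}$, and suppose that $z\ge2\cdot4^n$. Let $y'=2^{-z+2^n(2h+5)}\le1$. By (6), $f_n(y')\ge2f_n(\bar y)$. Hence
$$\frac{H(y)}{H(y)-H(y')}\le\frac{f_n(1)}{f_n(\bar y)}\le2^{4^n+h+2}.$$
By (4), a step is made, and $z$ decreases by at most $2^n(2h+5)+4^n+h+2\le2\cdot4^n$. Initially $z=8^n$, so at least $2^{n-1}$ steps are made. ∎
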